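\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\NN}{\mathcal N}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{The uniform prior, the scale prior and finite-sample coverage in capture-recapture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The choice between the uniform prior and the scale prior for population size $N$ has been argued mainly in terms of posterior propriety. We determine what the two priors do to frequentist coverage, for every population size and any number of occasions. Call a posterior calibrated if its distribution function always lies between the strict and non-strict exact conditional $p$-values, so that it agrees with exact inference to within one recapture. With suitable default priors on the capture probabilities, the scale prior is calibrated in $M_0$, $M_t$ and every decomposable graphical model, and the uniform prior gives upper limits with guaranteed coverage in all these models. In $M_0$ with a uniform prior on the capture probability, $N^{-s}$ is calibrated if and only if $0\le s\le1$. The two disputed priors are thus the endpoints of the calibrated range. In $M_t$ with uniform priors on three or more capture probabilities neither is calibrated, and coverage can tend to zero. We give a simple remedy. Finally, lower limits computed under $M_t$ keep their guarantees under any individual heterogeneity that ranks the animals alike on all occasions.
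\end{abstract}

\section{Introduction}

A default prior usually enters ecology on the strength of a mathematical argument. That argument may say little about what the ecologist finally reports, which is an interval that is expected to contain the true value about as often as it claims to. The prior for the size $N$ of a closed population is an example.

\citet{link} showed that the discrete uniform prior ($\propto1$) can produce an improper posterior, and recommended the scale prior ($\propto1/N$) instead. The recommendation was questioned by \citet{villa} but has been widely followed \citep[e.g.][]{aleshin}. \citet{gd} objected to any blanket rule. They found the right tail of the posterior in model $M_0$ of \citet{otis}, and showed that with a uniform prior on the capture probability a single recapture makes the posterior proper under either prior. This leaves a practitioner with two proper posteriors, two different intervals, and no reason to trust either one.

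The evidence on coverage is largely numerical. \citet{wang} and \citet{xu} compare priors for model $M_t$ by simulation. \citet{rivest} compute the coverage of credible intervals for two occasions and $N=20,50$, and note that their methods do not in general extend to more occasions. The theory of matching priors \citep{welch} is asymptotic. Exact relations between posterior probabilities and $p$-values are known for binomial prediction \citep{thatcher}, for the $2\times2$ table \citep{altham}, and for a binomial proportion, where the Jeffreys interval lies inside the Clopper--Pearson interval \citep{brown}. For two occasions our comparison reduces to a hypergeometric identity of the same kind. We know of no earlier finite-sample coverage theorem for posteriors from a general number of occasions.

Here we prove such theorems for $M_0$, $M_t$ and the decomposable graphical models of \citet{madigan}. Specifically, we:
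\begin{enumerate}
\item Show that the scale prior reproduces exact conditional inference to within one recapture in all these models.
\item Show that the uniform prior gives upper limits with at least nominal coverage, and is the fastest-decaying prior that does so.
\item Show that the tail exponent which decides propriety also governs finite-sample coverage.
\item Show that the guarantees for lower limits survive the heterogeneity of models $M_h$ and $M_{th}$.
\end{enumerate}
The first three results depend on the priors given to the capture probabilities, which are specified in each theorem.

\section{Methods}

\subsection{Comparing the $M_0$, $M_t$ and graphical models}

There are $N\ge1$ independent animals and $K\ge2$ occasions. Let $M$ be the number of distinct animals caught and $m$ its observed value. We write $(x)_k=x(x-1)\cdots(x-k+1)$.

In $M_0$ all captures have the same probability $p_1$. We put $J=1$, $K_1=K$ and $h_1=0$, and let $n_1$ be the total number of captures.

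In a \emph{decomposable graphical model} the occasions can be ordered as follows. Each occasion $j$ has a set of parents $\pa(j)\subseteq\{1,\dots,j-1\}$, which is either empty or contained in the family $\fa(i)=\pa(i)\cup\{i\}$ of some $i<j$. Given an animal's past, its probability of capture on occasion $j$ is an arbitrary function of its record on $\pa(j)$. We put $J=K$ and $K_j=1$. Let $p_j$ be this probability for an animal missed throughout $\pa(j)$. Let $h_j$ count the animals caught somewhere in $\pa(j)$, and $n_j$ those caught on occasion $j$ but nowhere in $\pa(j)$. Model $M_t$ is the case with no parents. A time-varying Markov response to capture is the case $\pa(j)=\{j-1\}$.

By ``all models'' we mean $M_0$ and the decomposable graphical models. In all models, with $R_j=K_j(N-h_j)$, the part of the likelihood that involves $N$ or the $p_j$ is
\[
(N)_m\prod_{j=1}^Jp_j^{n_j}(1-p_j)^{R_j-n_j}.
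\]
Define
\[
T=\sum_jn_j,\qquad r=T-m,\qquad m_0=\max_j\lceil h_j+n_j/K_j\rceil .
\]
In $M_0$ and $M_t$, $r$ is the number of recaptures. We assume $T\ge1$; when nothing is caught one reports $[1,\infty)$.

Give $N$ a positive prior $\pi$ and the $p_j$ independent Beta$(a_j,b_j)$ priors, independently of any other parameters. Writing $\NN$ for the population size as a random variable, the posterior is
\begin{equation}\label{post}
\Pi(\NN=N)\ \propto\ \pi(N)\,(N)_m\prod_j\frac{\Gamma(R_j-n_j+b_j)}{\Gamma(R_j+a_j+b_j)},\qquad N\ge m .
\end{equation}
We also allow two limiting cases. The \emph{logit-flat} priors have $(a_j,b_j)=(0,0)$, and the product in (\ref{post}) is then $\prod_j1/(R_j-1)_{n_j}$. The \emph{log-flat} priors have $(a_j,b_j)=(0,1)$, and the product is $\prod_j1/(R_j)_{n_j}$. The logit-flat product can be infinite at $N=m$, but only if $m=m_0$. The posterior is then the point mass at $m$. A posterior with infinite sum is otherwise read as a point mass at $\infty$, which is its limit under truncation of the prior.

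\subsection{Comparing credible limits with exact confidence limits}

Let the \emph{margins} $S$ be $n_1$ in $M_0$, and the counts of all non-zero capture patterns on each $\fa(j)$ in a graphical model. Given $S$, the law of $M$ depends on $N$ alone. We denote it by $P_N$ and abbreviate $P_N(M=m)$ to $P_N(m)$. For $N\ge m_0$,
\begin{equation}\label{law}
P_N(m)=c_m\frac{(N)_m}{A(N)}\quad(m_0\le m\le T),\qquad A(x)=\prod_j\prod_{l=0}^{n_j-1}\Big(x-h_j-\frac l{K_j}\Big),
\end{equation}
where $c_m>0$ is free of $N$ and $c_T=1$. For $M_t$ this is the distribution of \citet{darroch}. Appendix A.1 derives it in general.

The exact conditional $p$-values for a proposed $N$ are $P_N(M\le m)$ and $P_N(M\ge m)$. Their Bayesian counterparts are $\Pi(\NN\ge N)$ and $\Pi(\NN\le N)$. For $0<\alpha<1$ the credible limits $U$ and $L$ are defined by
\[
N>U\iff\Pi(\NN\ge N)\le\alpha,\qquad N<L\iff\Pi(\NN\le N)\le\alpha .
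\]

\head{Definition.} The posterior is \emph{calibrated} if, for all margins and all $m_0\le m\le T$ and $N\ge m$,
\begin{equation}\label{cal}
P_N(M<m)\ \le\ \Pi(\NN>N)\ \le\ \Pi(\NN\ge N)\ \le\ P_N(M\le m).
\end{equation}

The outer terms of (\ref{cal}) differ by the probability of the observed value. This is the range of a randomized exact $p$-value, and the gap is due only to discreteness.

\head{Proposition 1.} Suppose that the posterior is calibrated. Let $\Delta=\max_mP_N(m)$, and let $\sigma^2$ be the variance of $M$ under $P_N$.

(i) For all $N$, $S$ and $\alpha$, both $P_N(N>U)$ and $P_N(N<L)$ are within $\Delta$ of $\alpha$. Moreover $\Delta\le0.63/\sigma$.

(ii) Keeping the margins fixed, recompute $U$ with $m+1$ in place of $m$, and $L$ with $m-1$ in place of $m$. (Take $U=\infty$ if $m=T$, and $L=m$ if $m=m_0$.) Each of these limits has coverage at least $1-\alpha$.

\head{Proof.} See Appendix A.3.\par\medskip

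Coverage statements in this section are conditional on $S$. Averaging over $S$ gives unconditional statements for all values of the capture probabilities.

\subsection{Establishing the calibration of the scale prior}

\head{Theorem 1 (the scale prior).} With logit-flat priors on the $p_j$, the posterior under $\pi(N)\propto1/N$ is calibrated in all models. No other power $N^{-s}$ has this property, even among the models $M_t$.

\head{Proof.} We couple populations of sizes $N$ and $N+1$ to show that the exact confidence distribution has the form of a posterior, with a data-dependent prior $w_m(N+1)$. We then compare the two priors in likelihood ratio order. See Appendices A.2 and A.4.

\subsection{Establishing guaranteed coverage for the uniform prior}

\head{Theorem 2 (the uniform prior).}

(i) With log-flat priors on the $p_j$ and any nondecreasing $\pi$, in particular $\pi(N)\propto1$, we have $P_N(N\le U)\ge1-\alpha$ in all models, for all $N$, $S$ and $\alpha$.

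(ii) Conversely, if $\pi$ grows at most polynomially and the conclusion of (i) holds in $M_t$ for every $K$, then $\pi$ is nondecreasing.

(iii) In $M_t$, with logit-flat priors and $\pi(N)\propto N^{-2}$, we have $P_N(N\ge L)\ge1-\alpha$ for all $N$, $S$ and $\alpha$.

\head{Proof.} The main point is that the prior $w_m(N+1)$ is always nonincreasing in $N$. See Appendix A.5.

\subsection{Comparing the conditions for propriety and for calibration}

Now let the beta priors be proper. If $\pi(N)\sim CN^{-s}$, then the right side of (\ref{post}) is asymptotic to a constant times $N^{-(r+\kappa)}$, where
\[
\kappa=s+\sum_ja_j .
\]
So the posterior is proper exactly when $r+\kappa>1$. For $M_0$ this is the criterion of \citet{gd}. In $M_0$ and $M_t$, $\kappa$ is also the decay exponent of
\[
g(N)=\pi(N)\,E\prod_j(1-p_j)^{K_jN},
\]
the unnormalized posterior after a survey that catches nothing. Put $\gamma=1-1/K$ in $M_0$ and $\gamma=1$ in $M_t$.

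\head{Theorem 3 (the calibrated range).}

(i) In any model that has margins with $T>m_0$, calibration implies $1\le\kappa\le2$.

(ii) In $M_0$ or $M_t$, let $1-K_j/2\le b_j\le1$ for all $j$. If $(N+\gamma)g(N)$ is nonincreasing and $N^2g(N)$ is nondecreasing, then the posterior is calibrated.

\head{Corollary.}

(a) In $M_0$ with $p_1$ uniform, $\pi(N)\propto N^{-s}$ is calibrated if and only if $0\le s\le1$.

(b) In $M_t$ with uniform $p_j$, $\pi(N)\propto(N+1)^{-s}$ is calibrated if and only if $1-K\le s\le2-K$.

(c) In $M_t$ with Beta$(a_j,1)$ priors, the scale prior is calibrated if and only if $\sum_ja_j\le1$.

\head{Proof.} Necessity comes from the right tail. Sufficiency comes from bounds on how fast $w_m$ can change. See Appendix A.6.\par\medskip

In $M_t$ with uniform $p_j$, the scale prior therefore fails for every $K$, and the uniform prior fails for $K\ge3$. The failure occurs at ordinary confidence levels.

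\head{Proposition 2.} Analyse $M_t$ with uniform $p_j$ and $\pi(N)\propto N^{-s}$, $s\in\{0,1\}$. Let all true capture probabilities be $c/\sqrt N$. Put $\lambda=\binom K2c^2$, let $Y$ be Poisson$(\lambda)$, and let $Q(k)=P(Y\ge k)$. If $\alpha$ is not a value of $Q$, then as $N\to\infty$ the unconditional coverage of $U$ tends to
\[
P\{Q(Y+K+s-1)>\alpha\}.
\]

\head{Proof.} See Appendix A.7.\par\medskip

Take ten occasions, ten expected recaptures and $\alpha=0.025$. Then $Q(17)>\alpha>Q(18)$. The nominal $97.5\%$ upper limit has limiting coverage $P(Y\le7)=0.22$ under the scale prior, and $P(Y\le8)=0.33$ under the uniform prior. With the same $\lambda$ and $K\ge19$, both limiting coverages are zero.

\subsection{Establishing lower limits for the $M_h$ and $M_{th}$ models}

Suppose now that animal $i$ is caught on occasion $j$ with probability $p_{ij}\in(0,1)$, independently over $i$ and $j$. Call the heterogeneity \emph{ordered} if the animals can be labelled so that $p_{1j}\ge\dots\ge p_{Nj}$ for every $j$. This includes every $M_h$ model. It also includes every $M_{th}$ model with additive animal and occasion effects on a monotone link scale.

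\head{Theorem 4 (heterogeneity).} Under ordered heterogeneity, for all list sizes $n_1,\dots,n_K$ and all $m$,
\[
P(M\ge m\mid n_1,\dots,n_K)\le P_N(M\ge m),
\]
where $P_N$ is the law (\ref{law}) of model $M_t$. Consequently the $M_t$ lower limits of Theorem 2(iii) and Proposition 1(ii) still have coverage at least $1-\alpha$. The lower limit of any calibrated $M_t$ posterior has conditional coverage at least $1-\alpha-\Delta$. The same holds for random $p_{ij}$ that are ordered with probability one.

\head{Proof.} We remove the heterogeneity by symmetrizing two adjacent animals at a time, and show that each step makes $M$ stochastically larger. See Appendix A.8.

\section{Conclusions}

Each of the two priors has an exact justification. The scale prior is the only power of $N$ that, with logit-flat priors, tracks exact inference in all the models considered. The uniform prior is the boundary case among priors that, with log-flat priors, never give an upper limit with too little coverage.

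In $M_0$ with uniform $p_1$, the setting of \citet{gd}, both priors are calibrated. Their tail probabilities can then differ by no more than the probability of the observed value of $M$. This supports those authors' view that no rule is needed there.

The conclusion does not carry over to $M_t$. Replacing the uniform prior by the scale prior adds one to $\kappa$, but so does each occasion that is given its own uniform prior. For $M_0$ and $M_t$, a simple default is the scale prior with independent Beta$(1/J,1)$ priors on the $J$ capture probabilities. This makes the largest of them uniform. The posterior is then always proper, and it is calibrated for every $K$.

\section{Discussion}

Propriety alone is a poor guide to the choice of prior. We note four further points.

\begin{enumerate}
\item An improper posterior can be the right answer. By (\ref{law}), $P_N(M=T)\to1$ as $N\to\infty$. So any upper limit with guaranteed conditional coverage must be infinite when $r=0$. A posterior that is proper for all data cannot have that guarantee, although it can be calibrated.

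\item Theorem 3 accounts for a numerical finding of \citet{rivest}. Their two-occasion posteriors have $b_j=1$ and $g(N)\propto N!/(N+\ell)!$. They observed good coverage for $\ell=2$ and serious undercoverage, at small capture probabilities, for $\ell=3$. The first posterior is calibrated and the second is not.

\item It is well known that ignoring heterogeneity biases estimates of $N$ downwards in large samples \citep{hwang}. When catchability is constant in time, finite-sample comparisons are available from majorization \citep{cohen,nayak}. Theorem 4 conditions on every list size and allows catchability to vary with time. It has no counterpart for upper limits, since almost uncatchable animals can be added with almost no effect on the data \citep[see][]{mao}. Its lower limits may be very conservative when heterogeneity is strong.

\item Calibration permits an error of one atom, which is substantial when recaptures are very few. Theorem 2 and Proposition 1(ii) are then the appropriate tools. Our results do not cover non-decomposable log-linear models, the removal model, or posteriors that fit a parametric heterogeneity distribution.
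\end{enumerate}

A calculation of the right tail was proposed by \citet{gd} as a check on propriety. The same calculation gives $\kappa$, and we suggest checking that it lies between one and two.

\appendix
\section{Appendices}

\subsection{The conditional law as a birth chain}

Given $N$ and $S$, all compatible $N\times K$ capture matrices are equally likely. In $M_0$ a uniform matrix is obtained by drawing $T$ of the $KN$ cells without replacement.

In a graphical model it is obtained one column at a time. The table of patterns on $\pa(j)$ is fixed by $N$ and $S$, because it is a margin of an earlier family table. Within each pattern we draw a uniform subset of the prescribed size. The number of choices does not depend on the earlier draws, so the resulting matrix is uniform. Only the all-zero pattern can contribute new animals. It has $N-h_j$ members, including all animals not yet seen, and we draw $n_j$ of them one by one.

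In both cases there is one draw for each root $\rho$ of $A$. If $k$ animals have been seen, that draw finds a new animal with probability $(N-k)/(N-\rho)$. Now
\[
(x-\rho)(x)_k=(x)_{k+1}+(k-\rho)(x)_k .
\]
Induction on the draws gives (\ref{law}), with $c_m$ the coefficient of $(x)_m$ in $A(x)$.

All roots of $A$ lie in $[0,m_0)$, and they include $0,1,\dots,m_0-1$. This is clear in $M_0$. In a graphical model it holds because $h_j=0$ or $h_j\le h_i+n_i$ for some $i<j$, so that the intervals $[h_j,h_j+n_j)$ cover $[0,m_0)$. We may therefore write
\[
A(x)=(x)_{m_0}\prod_{i=1}^d(x-\rho_i),\qquad m_0>\rho_1\ge\dots\ge\rho_d\ge0,\qquad d=T-m_0 .
\]
The coefficients $c_m$ do not depend on the order of the factors. Hence $M$ has the law of $X_d$ for the chain with $X_0=m_0$ which, at step $i$ and state $k$,
\begin{equation}\label{chain}
\text{rises by one with probability }\frac{N-k}{N-\rho_i},\qquad\text{stays with probability }\frac{k-\rho_i}{N-\rho_i}.
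\end{equation}
Since $k-\rho_i>0$, we have $c_m>0$ for $m_0\le m\le T$.

In $M_0$ the $\rho_i$ are the non-integers among $l/K$, $l<T$. In $M_t$ they are the integers $0,\dots,n_j-1$ from every list except one largest list. In these two models, when $d\ge1$,
\begin{equation}\label{gaps}
\rho_{i-1}\le\rho_i+1\quad(2\le i\le d),\qquad\rho_d=1-\gamma .
\end{equation}

\subsection{The exact confidence distribution}

Put $\varepsilon_i(x)=1/(x-\rho_i)$ and $D(x)=A(x)/A(x-1)$.

\head{Lemma 1.} For $m_0\le m<T$ there are numbers $0\le\theta_1\le\dots\le\theta_d$, free of $N$ and not all zero, such that for all $N\ge m$
\begin{equation}\label{key}
P_N(M\le m)-P_{N+1}(M\le m)=P_N(m)\,w_m(N+1),
\end{equation}
where
\[
w_m(x)=\sum_{i=1}^d\theta_i\,\varepsilon_i(x)\prod_{l>i}\{1-\varepsilon_l(x)\}.
\]

\head{Proof.} Let $X$ be the chain (\ref{chain}). A path ending at $m$ has probability
\[
\frac{(N-m_0)_{m-m_0}}{\prod_i(N-\rho_i)}\prod_{i:\ X_i=X_{i-1}}(X_{i-1}-\rho_i).
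\]
So the law of the path given $X_d=m$ is free of $N$. Let $\theta_i$ be the conditional probability of a stay at step $i$. The $\theta_i$ sum to $T-m>0$.

Suppose a path stays at $k$ at step $i$ and rises at step $i+1$. Exchanging these two moves replaces the factor $k-\rho_i$ by the larger factor $k+1-\rho_{i+1}$, and changes nothing else. Hence $\theta_i\le\theta_{i+1}$.

Next define an indicator $I$, with $I_0=0$. At step $i$, independently of $X$ and of the other steps, \emph{reset} it with probability $\varepsilon_i=1/(N+1-\rho_i)$. A reset sets $I$ to $1$ if $X$ stays at that step and to $0$ if $X$ rises. Otherwise $I$ is unchanged. We claim that $X+I$ is the chain (\ref{chain}) for population size $N+1$. Let $X_{i-1}=k$.

If $I_{i-1}=0$, then $X+I$ stays when $X$ stays and there is no reset, and otherwise rises by one. It stays with probability
\[
\frac{k-\rho_i}{N-\rho_i}(1-\varepsilon_i)=\frac{k-\rho_i}{N+1-\rho_i}.
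\]
If $I_{i-1}=1$, then $X+I$ rises by one when $X$ rises and there is no reset, and otherwise stays. It rises with probability
\[
\frac{N-k}{N-\rho_i}(1-\varepsilon_i)=\frac{(N+1)-(k+1)}{N+1-\rho_i}.
\]
This proves the claim.

The left side of (\ref{key}) is therefore $P(X_d=m,\,I_d=1)$. Finally, $I_d=1$ exactly when there is a last reset and it occurs at a stay. Summing over the position of that reset gives (\ref{key}).\done

\head{Lemma 2.} Let $m_0\le m<T$. On $x\ge m_0+1$ the function $w=w_m$ is positive, and:

(a) $w(x)$ is nonincreasing;

(b) $(x-\rho_1)w(x)$ is nondecreasing;

(c) in $M_0$ and $M_t$, $(x-\rho_d)w(x)$ is nondecreasing;

(d) $x\,w(x)D(x)^{1/2}$ is nonincreasing.

\head{Proof.} On this range each $\varepsilon_i$ lies in $(0,1)$ and is decreasing. So $w>0$, and (b) holds term by term because $\rho_1\ge\rho_i$. For (c),
\[
(x-\rho_d)\,\varepsilon_i\prod_{l>i}(1-\varepsilon_l)=\prod_{l>i}\frac{x-\rho_l-1}{x-\rho_{l-1}},
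\]
and each factor is nondecreasing by (\ref{gaps}).

For (a) and (d), put
\[
t_i(x)=-\sum_{l\ge i}\log\{1-\varepsilon_l(x)\}=\sum_{l\ge i}\int_{\rho_l}^{\rho_l+1}\frac{dy}{x-y}.
\]
Summation by parts, with $\theta_0=0$, gives
\[
w=\sum_i(\theta_i-\theta_{i-1})(1-e^{-t_i}).
\]
The coefficients are nonnegative by Lemma 1, and each $t_i$ is decreasing. This proves (a). Since $D=e^{t_1}x/(x-m_0)$,
\[
x(1-e^{-t_i})D^{1/2}=(xt_i)\cdot\frac{\sinh(t_i/2)}{t_i/2}\cdot e^{(t_1-t_i)/2}\cdot\Big(\frac x{x-m_0}\Big)^{1/2}.
\]
All four factors are positive and nonincreasing in $x$. For the first this uses $\rho_l\ge0$. This proves (d).\done

For $m>m_0$ define $v_m(N)=w_{m-1}(N)D(N)/N$.

\head{Lemma 3.} Let the posterior be proportional to $u(N)P_N(m)$ on $N\ge m$, with $0<u<\infty$.

(i) Let $m<T$. If $u(N)/w_m(N+1)$ is nonincreasing, then $\Pi(\NN\ge N)\le P_N(M\le m)$ for all $N\ge m$. If it is nondecreasing, the reverse inequality holds.

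(ii) Let $m>m_0$. If $u(N)/v_m(N)$ is nondecreasing, then $\Pi(\NN\le N)\le P_N(M\ge m)$ for all $N\ge m$. If it is nonincreasing, the reverse inequality holds.

\head{Proof.} We have $P_m(M\le m)=1$, and $P_N(M\le m)\to0$ for $m<T$. So by (\ref{key}),
\[
f^+(N)=P_N(m)\,w_m(N+1)
\]
is a probability mass function on $N\ge m$, with mass $P_N(M\le m)$ on $[N,\infty)$. In the same way, for $m>m_0$,
\[
f^-(N)=P_{N-1}(m-1)\,w_{m-1}(N)=\frac{c_{m-1}}{c_m}P_N(m)\,v_m(N)
\]
is a probability mass function on $N\ge m$, with mass $P_N(M\ge m)$ on $[m,N]$.

Reweighting a probability distribution by a nonincreasing function leaves it summable and makes it stochastically smaller. Reweighting by a nondecreasing function makes it stochastically larger, and this includes the case of a point mass at $\infty$. Apply these facts to $f^+$ and $f^-$.\done

The first inequalities in (i) and (ii) are together equivalent to (\ref{cal}). They hold trivially when $m=T$ and $m=m_0$, respectively. So calibration follows once we show that
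\begin{equation}\label{crit}
\frac{u(N)}{w_m(N+1)}\text{ is nonincreasing if }m<T,\qquad\frac{u(N)}{v_m(N)}\text{ is nondecreasing if }m>m_0 .
\end{equation}

\subsection{Proof of Proposition 1}

Write $F(m)=P_N(M\le m)$. By (\ref{cal}),
\[
\{F(M)\le\alpha\}\subseteq\{N>U\}\subseteq\{F(M-1)\le\alpha\}.
\]
The outer events have probabilities at least $\alpha-\Delta$ and at most $\alpha+\Delta$, respectively. The argument for $L$ is symmetric.

For (ii), (\ref{cal}) shows that the posterior computed at $m+1$ has $\Pi(\NN\ge N)\ge P_N(M\le m)$. Likewise the posterior computed at $m-1$ has $\Pi(\NN\le N)\ge P_N(M\ge m)$. An exact $p$-value is at most $\alpha$ with probability at most $\alpha$, which proves (ii).

To bound $\Delta$, we show that $N-M$ is a sum of independent Bernoulli variables. For $M_t$ this is due to \citet{vatutin}. The generating function of $N-X_0$ is $z^{N-m_0}$. With $\beta=N-\rho_i>N-m_0$, step $i$ of (\ref{chain}) replaces a generating function $\phi$ by
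\[
\phi+\frac{1-z}\beta\,\phi'=\frac{(1-z)^{\beta+1}}\beta\,\frac d{dz}\{(1-z)^{-\beta}\phi\}.
\]
The function in braces vanishes at $-\infty$. By Rolle's theorem the new polynomial again has all its $N-m_0$ zeros in $(-\infty,0]$, which proves the claim. It follows that
\[
|Ee^{\mathrm i\tau M}|\le e^{-\sigma^2(1-\cos\tau)}\le e^{-2\sigma^2\tau^2/\pi^2}\qquad(|\tau|\le\pi).
\]
Fourier inversion gives $\Delta\le\sqrt{\pi/8}/\sigma<0.63/\sigma$.\done

\subsection{Proof of Theorem 1 (the scale prior)}

If the posterior is the point mass at $m=m_0$, then (\ref{cal}) is immediate. Otherwise, by (\ref{post}) and (\ref{law}), Lemma 3 applies with
\[
u(N)=\frac{A(N)}{N\,A(N-\delta)},
\]
where $\delta=1/K$ in $M_0$ and $\delta=1$ in a graphical model. In $M_0$ this simplifies to $u(N)=1/(N-T/K)$. In a graphical model the non-degenerate case has $m>m_0$, and
\[
u(N)=\frac1{N-m_0}\prod_i\{1-\varepsilon_i(N)\}^{-1}.
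\]
In both cases $(N+1-\rho_1)u(N)$ is nonincreasing. By Lemma 2(b), so is $u(N)/w_m(N+1)$. For $m>m_0$,
\[
\frac{u(N)}{v_m(N)}=\frac1{w_{m-1}(N)}\prod_\rho\frac{N-\rho-1}{N-\rho-\delta},
\]
where the product runs over all roots of $A$. This is nondecreasing by Lemma 2(a). So (\ref{crit}) holds.

For uniqueness, take $\pi(N)=N^{-s}$ in $M_t$, with every $n_j=1$ and $m=2$. Then $A(x)=x^K$, and the posterior is proportional to $N^{1-s}(N-1)^{1-K}$ on $N\ge2$. For $K=3$, (\ref{cal}) requires $\Pi(\NN\ge N)\le P_N(M\le2)=O(1/N)$, which forces $s\ge1$. At $N=2$, (\ref{cal}) requires
\[
2^{1-K}=P_2(M=1)\le\Pi(\NN\ge3)\le\sum_{N\ge3}(N/2)^{1-s}(N-1)^{1-K}.
\]
Multiply by $2^{K-1}$ and let $K\to\infty$. This gives $1\le(3/2)^{1-s}$, so $s\le1$.\done

\subsection{Proof of Theorem 2 (the uniform prior)}

(i) With log-flat priors, $u=\pi$. If $m=T$, then $P_N(T)\to1$, the posterior is improper and $\Pi(\NN\ge N)=1$. If $m<T$, then $\pi(N)/w_m(N+1)$ is nondecreasing by Lemma 2(a). In both cases $\Pi(\NN\ge N)\ge P_N(M\le m)$, using Lemma 3(i) in the second. So $N>U$ implies that an exact $p$-value is at most $\alpha$.

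(ii) Fix $m\ge1$. Take every $n_j=1$, so that $P_N(m)=c_m(N)_mN^{-K}$, and take $K$ large enough for the posterior to be proper. Let $\alpha$ be the value of $\Pi(\NN\ge m+1)$ when $M=m$. If the true size is $m+1$, the upper limit misses it whenever $M=m$. Coverage therefore requires
\[
P_{m+1}(m)\le\alpha\le\frac{\sum_{N>m}\pi(N)P_N(m)}{\pi(m)P_m(m)}.
\]
Divide by $P_{m+1}(m)$ and let $K\to\infty$. Then $P_m(m)\to1$, and dominated convergence gives $1\le\pi(m+1)/\pi(m)$.

(iii) If $m=m_0$, the posterior is the point mass at $m$, and $L=m\le N$. Otherwise $u=D(N)/N^2$ and $u/v_m=1/\{Nw_{m-1}(N)\}$. This is nonincreasing by Lemma 2(c), since $\rho_d=0$. Lemma 3(ii) gives $\Pi(\NN\le N)\ge P_N(M\ge m)$, and the conclusion follows as in (i).\done

\subsection{Proof of Theorem 3 and its corollary}

(i) Fix margins with $T>m_0$. By (\ref{law}), $P_N(M\le T-1)\sim c_{T-1}/N$. When $m=T-1$, the posterior weights have order $N^{-1-\kappa}$, and (\ref{cal}) requires $\Pi(\NN\ge N)=O(1/N)$. Hence $\kappa\ge1$. When $m=T$, the weights have order $N^{-\kappa}$, and (\ref{cal}) requires $\Pi(\NN>N)\ge\{c_{T-1}+o(1)\}/N$. Hence $\kappa\le2$.

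(ii) Here $g(N)\propto\pi(N)\prod_j\Gamma(R_j+b_j)/\Gamma(R_j+a_j+b_j)$. So (\ref{post}) gives $u=gB$, where
\[
B(N)=\prod_j\prod_{l=0}^{n_j-1}\frac{N-l/K_j}{N-l/K_j-\delta_j},\qquad\delta_j=\frac{1-b_j}{K_j}\in[0,\tfrac12].
\]
The function $B$ is positive and nonincreasing. By (\ref{gaps}),
\[
\frac{u(N)}{w_m(N+1)}=\frac{(N+\gamma)g(N)\cdot B(N)}{(N+1-\rho_d)\,w_m(N+1)},
\]
which is nonincreasing by Lemma 2(c). For $m>m_0$,
\[
\frac{u(N)}{v_m(N)}=\frac{N^2g(N)\cdot B(N)D(N)^{-1/2}}{N\,w_{m-1}(N)D(N)^{1/2}}.
\]
The denominator is nonincreasing by Lemma 2(d). It remains to show that $BD^{-1/2}$ is nondecreasing. It is a product of factors $\sqrt{z(z-1)}/(z-\delta_j)$, with $z=N-l/K_j>1$. The logarithmic derivative of such a factor is
\[
\frac1{2z}+\frac1{2(z-1)}-\frac1{z-\delta_j}\ \ge\ \frac1{z-1/2}-\frac1{z-\delta_j}\ \ge\ 0 .
\]
So (\ref{crit}) holds.

In the corollary, necessity follows from (i). For sufficiency we check the two conditions on $g$.

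In (a), $g=N^{-s}/(KN+1)$. The ratio $(N+1-1/K)/(KN+1)$ is nonincreasing because $K\ge2$, and $N/(KN+1)$ is increasing. Both conditions follow when $0\le s\le1$.

In (b), $g=(N+1)^{-\kappa}$ with $1\le\kappa\le2$, and both conditions are clear.

In (c),
\[
\frac{g(N+1)}{g(N)}=\frac N{N+1}\prod_j\frac{N+1}{N+1+a_j}.
\]
This is at most $(N+1)/(N+2)$. The product is at least $1-\sum_ja_j/(N+1)\ge N/(N+1)$, so the ratio is at least $N^2/(N+1)^2$. These are the two conditions.\done

\subsection{Proof of Proposition 2}

An animal is caught exactly twice with probability $\{\lambda+o(1)\}/N$, and more often with probability $O(N^{-3/2})$. So $r$ converges in law to $Y$. Also $n_j/\sqrt N\to c$ in probability. It is therefore enough to show that $\Pi(\NN\ge N)\to Q(r+\kappa-1)$ along any sequence of data with $r$ fixed and $n_j/\sqrt N\to c$. Here $\kappa=K+s\ge2$.

The posterior weight of a candidate size $x\ge m$ is $x^{-s-r}(x+1)^{-K}H(x)$, where
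\[
H(x)=\frac{\prod_{i=0}^{m-1}(1-i/x)}{\prod_j\prod_{l=0}^{n_j-1}(1-l/x)}.
\]
If $x/N\to y>0$, then $\log H(x)\to-(K^2-K)c^2/(2y)=-\lambda/y$.

For domination, set aside the last $r$ factors of the denominator for list $K$. For large $N$ each is at least $1-n_K/m\ge1/3$. Pair each remaining factor $(j,l)$ with the numerator factor $i=\nu_j+l$, where $\nu_j=n_1+\dots+n_{j-1}$. The ratio of a pair is $1-\nu_j/(x-l)\le e^{-\nu_j/x}$. Hence $H(x)\le3^re^{-\lambda N/(2x)}$ for all large $N$ and all $x\ge m$.

By dominated convergence, the posterior of $\NN/N$ tends to the density proportional to $y^{-r-\kappa}e^{-\lambda/y}$. So $\lambda N/\NN$ is asymptotically Gamma with shape $r+\kappa-1$ and unit scale. That variable is at most $\lambda$ with probability $Q(r+\kappa-1)$.\done

\subsection{Proof of Theorem 4 (heterogeneity)}

We use the idea that a monotone update preserves a monotone density, as in \citet{peres}. Given the list sizes, the sets $E_j$ of animals caught on the different occasions are independent, with laws
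\[
\mu_j(E)\propto\prod_{i\in E}\frac{p_{ij}}{1-p_{ij}},\qquad|E|=n_j .
\]
Call a law on subsets of a fixed size \emph{ordered} if the mass of a set does not decrease when a member $b$ is replaced by a non-member $a<b$. Each $\mu_j$ is ordered. Let $\tau_i$ exchange animals $i$ and $i+1$, and put $W_i\mu(E)=\{\mu(E)+\mu(\tau_iE)\}/2$.

First, $W_i$ preserves ordered laws. Let $E'$ arise from $E$ by replacing $b$ with $a<b$. If $\{a,b\}=\{i,i+1\}$, then $W_i\mu(E')=W_i\mu(E)$. Otherwise $\tau_i(a)<\tau_i(b)$, so $\mu(E')\ge\mu(E)$ and $\mu(\tau_iE')\ge\mu(\tau_iE)$.

Second, applying $W_i$ to all $K$ ordered laws makes $M=|\bigcup_jE_j|$ stochastically larger. Condition on the sets $E_j\setminus\{i,i+1\}$, whose joint law is not changed by $W_i$. If some list contains both animals, or no list contains either, then $M$ is determined. Otherwise $k\ge1$ lists contain exactly one of the two. These lists choose animal $i$ independently, with probabilities $(1+\eta_j)/2$, and $\eta_j\ge0$ because the laws are ordered. Only one of the two animals is seen with probability
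\[
2^{-k}\Big\{\prod_j(1+\eta_j)+\prod_j(1-\eta_j)\Big\}\ \ge\ 2^{1-k}.
\]
The inequality holds because the odd terms cancel and the even terms are nonnegative. After $W_i$ all the $\eta_j$ are zero, and equality holds. This proves the second claim.

Now apply $W_1,\dots,W_{N-1}$ cyclically. On the subsets of any fixed size, their product is an irreducible doubly stochastic matrix with positive diagonal. So every $\mu_j$ converges to the uniform law, under which $M$ has law $P_N$. No step decreases $P(M\ge m)$, and this proves the inequality.

For the limits of Theorem 2(iii) and Proposition 1(ii), the event $N<L$ implies that $M$ lies in $\{m:P_N(M\ge m)\le\alpha\}$. For a calibrated posterior it implies that $M$ lies in $\{m:P_N(M>m)\le\alpha\}$. Both sets are upper tails. Their $P_N$-probabilities are at most $\alpha$ and $\alpha+\Delta$, and by the inequality just proved these bounds also hold under heterogeneity. For random $p_{ij}$, condition on their values as well as on the list sizes, and then average.\done

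\end{document}
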